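# Chaining Neural Value Functions at a Universal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Chained TD learns off-policy with a sequence of value functions, each bootstrapping on its predecessor. It is known to converge with linear features. We ask what each additional link costs in speed when the links are neural networks, trained concurrently with one step size on one stream of experience.

The cost can be severe: in a two-state example every link halves the convergence exponent. We prove that this is exceptional. For analytic networks of any size and generic rewards, with weights confined to a box, the predictions of every link converge almost surely, with mean squared error $O(T^{-2/3})$ at step size $t^{-2/3}$. The exponent depends on neither the chain length, the architecture, nor the degeneracy of the limit. No Robbins–Monro step size $t^{-a}$ guarantees a better one.

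A variant with one extra gradient evaluation per step attains $O(\log\log T/T)$ at every link, the almost sure rate of a sample mean. Both results rest on an error bound: for almost every regression target, a network's gradient controls its predictions linearly, even where it does not control the weights linearly.

---

Schmitt, Shawe-Taylor and van Hasselt (2022) stabilise off-policy TD by removing its feedback loop. An *anchor* estimates the behaviour value on-policy, and link $k$ then bootstraps only on link $k-1$. For linear features they show that all links can be updated at once with a single step size. The joint expected update is block triangular, so further links bring no new eigenvalues and leave the asymptotic exponent of convergence unchanged.

There is good reason to expect otherwise from neural links. Stationary points of a network's loss are often degenerate, and such a point may respond to a target error $\epsilon$ by moving a distance $\sqrt\epsilon$. In a chain, this displacement is the target error of the next link. Section 4 shows that the square roots can really compound, so that the time to reach a given accuracy is doubly exponential in the index of the link.

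We show that for generic rewards they do not compound. Genericity does not remove the degeneracy, which is often built into the architecture, and the weights may still converge very slowly. But a link passes on only its predictions, and these converge much faster.

## 1 Background

We consider a finite MDP with $S$ states, finitely many reward values and discount $\gamma\in(0,1)$. The behaviour policy $\mu$ induces an irreducible Markov chain, with its stationary distribution on the diagonal of $D_\mu$. The target policy $\pi$ takes only actions that $\mu$ may take. It has transition matrix $P_\pi$, expected reward $r_\pi\in\mathbb R^S$ and importance ratio $\rho_t$. The transitions $E_t=(S_t,A_t,R_{t+1},S_{t+1})$ form a finite irreducible Markov chain. On $\mathbb R^S$ we use the inner product $u^\top D_\mu w$, and on weights the Euclidean one.

A *network* is a map $\theta\mapsto v_\theta\in\mathbb R^S$ that is real analytic near a compact box $\Theta$. This covers any width and depth with tanh, softplus or GELU units, attention, and layer normalisation with the usual $\epsilon>0$. We call a network *algebraic* if it is also semialgebraic. Examples use polynomial units or the smooth rectifier $x+\sqrt{x^2+1}$.

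The closest earlier analysis is that of De Asis et al. (2020) for fixed-horizon TD, which is a chain with anchor zero. Their nonlinear theorem assumes a minimum amount of progress per update and gives no rate. Nonlinear gradient TD approaches a stationary set using two time scales (Maei et al. 2009), with squared gradient norm $\tilde O(T^{-1/2})$ (Wang, Zou and Zhou 2021). Semi-gradient TD has been analysed for very wide networks (Cai et al. 2019) and in the mean-field parameterisation (Settai, Kozuno and Ito 2026).

For a single fixed loss, tame geometry gives convergence guarantees for gradient methods (Davis et al. 2020; Dereich and Kassing 2021; Chzhen and Schechtman 2026). The almost sure rates of Tadić (2015) and Weissmann et al. (2024) involve the Łojasiewicz exponent of the loss. Tadić also gives exponent-free bounds on the loss and gradient, but his bound on the weights, and through it on the predictions, can be arbitrarily slow. To our knowledge, the prediction rates below are new even for one link.

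## 2 Chaining Neural Predictors

Link $k\in\{1,\dots,K\}$ has its own weights $\theta^k\in\Theta$ and predicts $v^k=v_{\theta^k}$. With $x$ denoting all weights, its TD direction is

$$h^k(x,E_t)=\rho_t\big[R_{t+1}+\xi^k(S_t)+\gamma v^{k-1}(S_{t+1})-v^k(S_t)\big]\nabla v^k(S_t).$$

The fixed vectors $\xi^k\in\mathbb R^S$ are optional reward offsets. The original algorithm has $\xi^k=0$.

Nonlinear TD can diverge even on-policy (Tsitsiklis and Van Roy 1997), so we keep the anchor linear. It predicts $v^0=\Phi\theta^0$ with linearly independent features, and $h^0$ is the on-policy TD(0) direction. The mean of $h^0$ is $-A_\mu(\theta^0-\theta_\mu)$, where $A_\mu=\Phi^\top D_\mu(I-\gamma P_\mu)\Phi$ is positive definite. The anchor has its own box, which contains $\theta_\mu$, and we put $v^0_*=\Phi\theta_\mu$. We also allow $v^0\equiv0$.

We study two updates, each applied to all links at every step. Here $\operatorname{clip}$ is the projection onto the boxes.

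**Concurrent chained TD.** With $\alpha_t=\alpha(t+t_0)^{-a}$ and $\tfrac12<a<1$,

$$x_{t+1}=\operatorname{clip}\big(x_t+\alpha_t h(x_t,E_t)\big).\tag{1}$$

**Recursive chained TD.** With $\alpha_t=1/(\sqrt t\log(t+2))$,

$$\begin{aligned}m_t&=h(x_t,E_t)+\big(1-\tfrac1t\big)\big(m_{t-1}-h(x_{t-1},E_t)\big),\\ u_t&=\operatorname{clip}(x_t+m_t)-x_t,\qquad x_{t+1}=x_t+\alpha_tu_t.\end{aligned}\tag{2}$$

The estimate $m_t$ is that of ROOT-SGD (Li et al. 2022), a relative of STORM (Cutkosky and Orabona 2019). The form of the projected step follows Ghadimi, Ruszczyński and Wang (2020). For (2) we scale the anchor's features so that $\|I-A_\mu\|_2<1$. Any sufficiently small scale achieves this and leaves $v_*^0$ unchanged.

**Definition 1.** If the predictions $v_t^k$ converge to $v^k_*$, the *mean squared error* of link $k$ is

$$\mathrm{MSE}^k_T=\frac1T\sum_{T\le t<2T}\|v^k_t-v^k_*\|^2 .$$

## 3 Analysis

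The argument has four steps.

1. Section 3.1 shows that, for almost every target, the gradient bounds the prediction error linearly.
2. Section 3.2 shows that a generic chain meets only such targets.
3. Section 3.3 turns a descent inequality into a rate.
4. Section 3.4 passes this rate from each link to the next without loss.

Constants $C,c>0$ may change from line to line. They may depend on the problem, on $k$ and, in almost sure statements, on the run. They never depend on time.

### 3.1 Viewing a Link as a Regression Problem

For a target $y\in\mathbb R^S$ let $L_y(\theta)=\frac12\|v_\theta-y\|^2$, and let $\mathcal T_kw=r_\pi+\xi^k+\gamma P_\pi w$. The stationary mean of $h^k$ is

$$\bar h^k(x)=-\nabla L_y(\theta^k)\quad\text{at }y=\mathcal T_kv^{k-1}.\tag{3}$$

Writing $N(\theta)$ for the normal cone of the box, define

$$\sigma_y(\theta)=\operatorname{dist}\big(-\nabla L_y(\theta),N(\theta)\big),\qquad V(y)=\{v_\theta:\theta\in\Theta,\ \sigma_y(\theta)=0\}.$$

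Thus $V(y)$ is the nonempty set of predictions made at stationary points. The function $\sigma_y$ is lower semicontinuous. It bounds the gradient of $L_y$ along the open face of $\Theta$ that contains $\theta$, where the interior counts as a face.

**Definition 2.** A target $y$ is *regular* if $V(y)$ is finite and, for some $C_y$,

$$\operatorname{dist}(v_\theta,V(y))\le C_y\,\sigma_y(\theta)\qquad\text{for all }\theta\in\Theta.\tag{4}$$

For example, take $v_\theta=\theta^{10}$ and $y=-1$. The gradient has order $\theta^9$. It controls the weight only through a ninth root, but it controls the prediction linearly.

Generic finiteness is familiar from the Euclidean distance degree (Draisma et al. 2016) and from tilted semialgebraic problems (Drusvyatskiy, Ioffe and Lewis 2016). Inequality (4) is a relative of the generic validity of Thom's stratification condition (see Kurdyka and Parusiński 1994). We give a direct proof.

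The sets and maps in the proof are globally subanalytic, or *definable* for short. We use definable choice, analytic cell decomposition and the dimension formula for fibres (van den Dries and Miller 1996). We also use Puiseux's theorem with parameters (Pawłucki 1984):

> Let $f$ be bounded, definable and analytic on $U\times(0,\tau_0)$, with $U$ open. After shrinking $U$ to a nonempty open subset, there is an integer $j\ge1$ such that $(y,s)\mapsto f(y,s^j)$ extends analytically across $s=0$.

**Proposition 1.** *For every network, the irregular targets form a definable set of dimension less than $S$. The set $\Lambda=\{(y,w):w\in V(y)\}$ has dimension at most $S$. For algebraic networks both sets are semialgebraic.*

*Proof.* Both sets are given by first-order formulas in $v$ and $\nabla v$. They are therefore definable, and semialgebraic if $v$ is.

Parameterise a cell of $\Lambda$ by $z\mapsto(y(z),w(z))$. Choose definably a stationary point $\theta(z)$ of $L_{y(z)}$ with $v_{\theta(z)}=w(z)$. On some open set, $\theta(z)$ is analytic and lies in one open face. There

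$$\langle w-y,\partial_iw\rangle=\langle\nabla L_y(\theta),\partial_i\theta\rangle=0 .$$

Differentiating in $z_l$ and antisymmetrising gives $\langle\partial_ly,\partial_iw\rangle=\langle\partial_iy,\partial_lw\rangle$. The tangent spaces are thus isotropic for a symplectic form on $\mathbb R^{2S}$. Hence $\dim\Lambda\le S$, and $V(y)$ is finite outside a set of dimension less than $S$.

Now suppose that (4) fails on a set of dimension $S$, and hence on an open set $U$. Choose definably $\theta(y,\tau)\in\Theta$ with

$$\sigma_y(\theta(y,\tau))<\tau\operatorname{dist}\big(v_{\theta(y,\tau)},V(y)\big),\qquad y\in U,\ 0<\tau<1.\tag{5}$$

Shrink $U$ and the range of $\tau$ so that this map is analytic with values in one open face. By Puiseux's theorem we may assume that $\vartheta(y,s)=\theta(y,s^j)$ extends analytically across $s=0$. Put

$$w(y,s)=v_{\vartheta(y,s)},\qquad \ell(y,s)=L_y(\vartheta(y,s)),\qquad \sigma=\sigma_y(\vartheta(y,s)).$$

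By (5), $\sigma\to0$ as $s\downarrow0$. Lower semicontinuity then gives $w(y,0)\in V(y)$.

The partial derivatives of $\vartheta$ are locally bounded and parallel to the face. So, as $s\downarrow0$,

$$\nabla_y\ell=y-w+O(\sigma),\qquad\partial_s\ell=O(\sigma).$$

In particular $\nabla_y\ell(y,0)=y-w(y,0)$, and therefore

$$w(y,s)-w(y,0)=-\nabla_y\big[\ell(y,s)-\ell(y,0)\big]+O(\sigma).$$

The bracket either vanishes identically or equals $s^n\varphi(y,s)$, where $n\ge1$, $\varphi$ is analytic and $\varphi(\cdot,0)\not\equiv0$. In the second case fix $y$ with $\varphi(y,0)\ne0$. There the gradient of the bracket is $O(s^n)=O(|\partial_s\ell|)=O(\sigma)$.

In either case some $y\in U$ satisfies $\operatorname{dist}(w(y,s),V(y))=O(\sigma)$. This contradicts (5) for small $s$. ∎

### 3.2 Recursion of Targets

The limiting targets that a chain might meet are

$$\mathcal Y^1=\{\mathcal T_1v^0_*\},\qquad\mathcal Y^{k+1}=\{\mathcal T_{k+1}w:\ w\in V(y),\ y\in\mathcal Y^k\}.$$

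**Definition 3.** The chain is *regular* if every target in $\mathcal Y^1,\dots,\mathcal Y^K$ is regular. These sets are then finite.

Proposition 1 does not immediately make the chain regular. Without offsets all links share one reward, and its direct and indirect effects on a later target might cancel. Part (a) below excludes this.

**Proposition 2.**

*(a) Let the network be algebraic and all offsets zero. There is a nonzero polynomial $q$, depending only on the network, $\Theta$ and $D_\mu$, such that whenever $q(r_\pi)\ne0$ the chain is regular for all but finitely many discounts.*

*(b) For every network, MDP and discount, the chain is regular for Lebesgue almost every $(\xi^1,\dots,\xi^K)$. Arbitrarily small random offsets with a joint density therefore suffice.*

*Proof.* (a) For each state $s$, the image of $\Lambda$ under $(y,w)\mapsto(y,w(s))$ is semialgebraic of dimension at most $S$. Some nonzero polynomial $p_s(y,w(s))$ vanishes on it. Let $q(y)$ be the product of the leading coefficients of the $p_s$ in their last variable and a nonzero polynomial that vanishes on all irregular targets.

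Assume $q(r_\pi)\neq0$. If the chain is irregular at $\gamma$, then for some $k\le K$ the system

$$p_s\big(y^i,w^i(s)\big)=0\quad(1\le i<k,\text{ all }s),\qquad q(y^k)=0\tag{6}$$

has a solution $w^1,\dots,w^{k-1}$, where $y^i=r_\pi+\gamma P_\pi w^{i-1}$ and $w^0=v_*^0$. The vector $w^0$ is rational in $\gamma$ with no pole at zero. Thus (6) is a polynomial system over $\mathbb C(\gamma)$.

We claim that it has no solution in the algebraically closed field of Puiseux series in $\gamma$. Suppose it has one, and that $w^{i-1}$ contains no negative powers of $\gamma$ for some $i<k$. Then $y^i=r_\pi+O(\gamma)$. The coefficients of $p_s(y^i,\cdot)$ contain no negative powers, and the leading one has a nonzero constant term. A root of negative order would leave the leading term uncancelled, so $w^i$ contains no negative powers either. By induction $q(y^k)=q(r_\pi)+O(\gamma)\ne0$, which proves the claim.

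By the Nullstellensatz, $1$ is a polynomial combination of the left-hand sides of (6) over $\mathbb C(\gamma)$. This identity can be evaluated at all but finitely many $\gamma$, and there (6) has no solution.

(b) Fix offsets for which $\mathcal Y^1,\dots,\mathcal Y^{k-1}$ contain only regular targets. Then $\mathcal Y^k$ is a fixed finite set translated by $\xi^k$. For almost every $\xi^k$ it avoids the null set of Proposition 1. Induction and Fubini's theorem finish the proof. ∎

### 3.3 From Descent to Rates

We need three standard facts.

**Markov noise** (Benveniste, Métivier and Priouret 1990). Let $F_t$ be a function on transitions that has stationary mean zero and is determined by the past before $E_t$. There are martingale differences $d_t$ with $\|d_t\|\le C\|F_t\|$ and

$$\Big\|\sum_{t=T}^{N}\big(F_t(E_t)-d_t\big)\Big\|\le C\Big(\|F_T\|+\sum_{t=T}^{N-1}\|F_{t+1}-F_t\|\Big).\tag{7}$$

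Here $C$ is deterministic. To see this, let $Q$ be the kernel of $(E_t)$ and solve $F_t=f_t-Qf_t$ with $f_t$ linear in $F_t$. Put $d_t=f_t(E_t)-Qf_t(E_{t-1})$ and sum the remainder by parts.

**Martingale deviations.** For scalar martingale differences with predictable bounds $|d_t|\le c_t$, Hoeffding's lemma and Ville's inequality give

$$\Pr\Big(\exists N:\ \sum_{t=T}^Nd_t\ge z+\frac\nu2\sum_{t=T}^Nc_t^2\Big)\le e^{-\nu z}\qquad(\nu,z>0).\tag{8}$$

**The Łojasiewicz inequality.** For every $y$ and $L_*$ there is $\kappa\in(\frac12,1]$ such that

$$|L_y(\theta)-L_*|\le C\sigma_y(\theta)^{2\kappa}\tag{9}$$

whenever $\theta\in\Theta$ and the left-hand side is small enough. This is the inequality for analytic functions on compact sets (see Tadić 2015), applied to each closed face.

Write $\lambda_t=\log\log(t+15)$, and define

$$b_t=t^{-\min(2a-1,\,1-a)}\ \text{ for update (1)},\qquad b_t=\alpha_t\lambda_t\ \text{ for update (2)}.$$

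In both cases $\alpha_t$ and $b_t$ vary by a bounded factor on $[T,2T]$. Moreover $b_T$ decays polynomially and $T\alpha_Tb_T\ge T^{-o(1)}$. Consequently

$$\big(b_T/(T\alpha_T)\big)^{\kappa}\le b_T^{2\kappa}\,T^{o(1)}=o(b_T)\qquad\text{for every }\kappa>\tfrac12 .\tag{10}$$

This is why the unknown exponent $\kappa$ drops out of the rates.

**Lemma 1.** *Let $y$ be regular, and let $\theta_t\in\Theta$ satisfy $\|\theta_{t+1}-\theta_t\|\le C\alpha_t$. Suppose there are $\hat\theta_t\in\Theta$, numbers $\Delta_t,\eta_t\ge0$ and a bounded sequence $W_t$ such that*

$$\|\hat\theta_t-\theta_t\|^2+\sigma_y(\hat\theta_t)^2+|W_t-L_y(\hat\theta_t)|\le C\Delta_t,\tag{11}$$

$$\sum_{t=T}^{N-1}\alpha_t\Delta_t\le C(W_T-W_N)+\eta_T\qquad\text{for all large }T\text{ and all }N>T.\tag{12}$$

*Then $G_T=\sum_{t\ge T}\alpha_t\Delta_t$ is finite, $v_{\theta_t}$ converges to some $w\in V(y)$, and eventually $\|v_{\theta_t}-w\|^2\le C\Delta_t$.*

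*Put $H_T=1+\max_{t\le T}G_t/b_t$. If also $\eta_T\le b_T\,(C+o(H_T))$, then $G_T=O(b_T)$.*

*Proof.* Finiteness follows from (12). By (4) and (11), $\operatorname{dist}(v_{\theta_t},V(y))^2\le C\Delta_t$. These squared distances are thus summable against $\alpha_t$, and they change by $O(\alpha_t)$ per step. As $\sum\alpha_t=\infty$, they tend to zero. Since $V(y)$ is finite and the steps vanish, $v_{\theta_t}$ converges to one $w\in V(y)$, which is eventually the nearest point. Let $L_*=\frac12\|w-y\|^2$.

Every interval $[T,2T]$ contains a time $t$ with $\Delta_t\le CG_T/(T\alpha_T)$, a bound that tends to zero. Along such times $L_y(\hat\theta_t)\to L_*$. Hence (9) and (11) give $|W_t-L_*|\le C\Delta_t^\kappa$ there. Apply (12) from such a time $t$ and let $N\to\infty$ along such times:

$$G_{2T}\le G_t\le C\big(G_T/(T\alpha_T)\big)^\kappa+\eta_t .$$

We have $G_T\le H_Tb_T$, and $H_t\le CH_T$ because $G$ is nonincreasing. By (10) and the hypothesis on $\eta$, the right-hand side is at most $b_T(C+o(H_T))$. It follows that $G_s/b_s\le C+\frac12H_s$ for all large $s$. Taking maxima shows that $H$ is bounded. ∎

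For the anchor we apply Lemma 1 to the identity map with target $\theta_\mu$ and the Euclidean norm. This target is regular, because $\sigma_{\theta_\mu}(\theta)=\|\theta-\theta_\mu\|$.

### 3.4 Convergence Rates

#### Concurrent Chained TD

**Proposition 3.** *Let the chain be regular and run (1) from any initial weights. Almost surely, $v^0_t\to v_*^0$, each $v^k_t$ with $k\ge1$ converges to some $v^k_*\in V(\mathcal T_kv_*^{k-1})$, and*

$$\mathrm{MSE}^k_T=O\big(T^{-\min(a,\,2-2a)}\big)\qquad\text{for all }k\le K .$$

*For $a=2/3$ this is $O(T^{-2/3})$.*

*Proof.* We show by induction that link $k$ converges and that

$$\sum_{t\ge T}\alpha_t\|v_t^k-v_*^k\|^2=O(b_T).\tag{13}$$

Dividing by $T\alpha_T$ then gives the stated rate.

Let $k\ge1$, write $\theta_t=\theta^k_t$, and fix $y\in\mathcal Y^k$. Following Davis and Drusvyatskiy (2019), we handle clipping with a Moreau envelope. Let $\beta>0$ be a Lipschitz constant of $\nabla L_y$ on $\Theta$, and put

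$$W_t=\min_{\theta\in\Theta}\big\{L_y(\theta)+\beta\|\theta-\theta_t\|^2\big\}.$$

The objective is strongly convex, so the minimiser $\hat\theta_t$ is a Lipschitz function of $\theta_t$. Set $g_t=2\beta(\theta_t-\hat\theta_t)$ and $\Delta_t=\|g_t\|^2$.

Optimality gives $g_t-\nabla L_y(\hat\theta_t)\in N(\hat\theta_t)$. This implies (11). It also implies $\langle\nabla L_y(\hat\theta_t),g_t\rangle\ge\Delta_t$, and hence $\langle\nabla L_y(\theta_t),g_t\rangle\ge\frac12\Delta_t$. With $\omega_t=\|\mathcal T_kv_t^{k-1}-y\|$, equation (3) yields

$$\langle g_t,\bar h^k(x_t)\rangle\le-c\Delta_t+C\omega_t^2 .\tag{14}$$

Use $\hat\theta_t$ as a candidate in the definition of $W_{t+1}$. Since clipping is nonexpansive,

$$W_{t+1}\le W_t+\alpha_t\langle g_t,h^k(x_t,E_t)\rangle+C\alpha_t^2 .\tag{15}$$

For $k=0$, inequalities (11), (14) and (15) hold with $\hat\theta_t=\theta^0_t$, $g_t=\theta^0_t-\theta_\mu$, $W_t=\frac12\|g_t\|^2$ and $\omega_t=0$. The rest of the proof therefore covers the base case too.

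Let $F_t=\alpha_t\langle g_t,h^k(x_t,\cdot)-\bar h^k(x_t)\rangle$. Then $\|F_t\|\le C\alpha_t\|g_t\|$ and $\|F_{t+1}-F_t\|\le C\alpha_t^2$, with deterministic constants. Apply (7), and then (8) with $\nu$ a small multiple of $1/\alpha_T$ and $z=2\nu^{-1}\log T$. By Borel–Cantelli, almost surely, for all large $T$ and all $N>T$,

$$\sum_{t=T}^{N-1}F_t(E_t)\le\frac c2\sum_{t=T}^{N-1}\alpha_t\Delta_t+C\alpha_T\log T+CT^{1-2a},$$

where $c$ is the constant in (14). Since $\alpha_T\log T=o(T^{1-2a})$, summing (15) gives (12) with

$$\eta_T=CT^{1-2a}+C\sum_{t\ge T}\alpha_t\omega_t^2 .$$

The set $\mathcal Y^k$ is finite and deterministic, so almost surely this holds for all its elements at once. We may therefore take the random element $y=\mathcal T_kv_*^{k-1}$. The induction hypothesis gives $\eta_T=O(b_T)$, and Lemma 1 gives convergence and (13). ∎

A bounded run of the unclipped algorithm is a run of (1) for some box with integer corners. For networks analytic on the whole weight space, Proposition 3 thus also covers such runs, after taking a countable union of the exceptional sets.

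#### Recursive Chained TD

Update (1) faces a trade-off. Large steps move through flat regions faster, but they let in more noise. Update (2) averages the noise at the statistical rate, apart from an error that grows with the distance the weights move.

**Lemma 2.** *Run (2), and let $x_t,m_t,u_t,h$ collect the links $0,\dots,k$. Put $\Sigma_T=T+\sum_{t<T}t^2\alpha_t^2\|u_t\|^2$. Almost surely,*

$$\|m_T-\bar h(x_T)\|^2\le C\lambda_T\Sigma_T/T^2 .$$

*Proof.* Let $\tilde h_t=h(x_t,\cdot)-\bar h(x_t)$ and $F_t=t\tilde h_t-(t-1)\tilde h_{t-1}$. Unrolling (2) gives

$$T\big(m_T-\bar h(x_T)\big)=\sum_{t\le T}F_t(E_t),\qquad\|F_t\|\le C\big(1+t\alpha_t\|u_{t-1}\|\big).$$

As $u_t$ is bounded, we get the crude estimates $\|m_t\|\le C\sqrt t$ and $\lambda_T\Sigma_T=o(T^2)$.

Clipping is Lipschitz, so (2) also gives

$$\|u_t-u_{t-1}\|\le C\big(\alpha_t\|u_{t-1}\|+(1+\|m_{t-1}\|)/t\big).$$

Next,

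$$F_{t+1}-F_t=t(\tilde h_{t+1}-2\tilde h_t+\tilde h_{t-1})+(\tilde h_{t+1}-\tilde h_{t-1}).$$

Since $h$ is smooth, the second difference has norm at most $C\|\alpha_tu_t-\alpha_{t-1}u_{t-1}\|+C\alpha_t^2\|u_{t-1}\|^2$. Using $|\alpha_t-\alpha_{t-1}|\le C\alpha_t/t$, we obtain

$$\|F_{t+1}-F_t\|\le C\alpha_t(1+\|m_{t-1}\|)+Ct\alpha_t^2\|u_{t-1}\| .$$

Consider the martingale in (7). The squares of its increment bounds sum to at most $C\Sigma_T$. Apply (8) to each coordinate and sign, with $\nu=(2^{-i}\log i)^{1/2}$ and $z=2\nu^{-1}\log i$ for $i\ge2$. The failure probabilities are summable. Choosing $i$ with $2^{i-1}\le\Sigma_T<2^i$ bounds the martingale by $C\sqrt{\lambda_T\Sigma_T}$, almost surely.

Because $\sum\alpha_t^2<\infty$, Cauchy–Schwarz gives $\sum_{t<T}t\alpha_t^2\|u_t\|\le C\sqrt{\Sigma_T}$. Hence (7) becomes

$$T\|m_T-\bar h(x_T)\|\le C\sqrt{\lambda_T\Sigma_T}+C\sum_{t<T}\alpha_t(1+\|m_t\|).$$

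The crude estimates make the right-hand side $O(T)$, so $m_t$ is bounded. The last sum is then $O(\sqrt T)$, and the claim follows. ∎

**Proposition 4.** *Let the chain be regular and run (2) from any initial weights in the boxes. Almost surely, all predictions converge as in Proposition 3, and*

$$\mathrm{MSE}^k_T=O\Big(\frac{\log\log T}{T}\Big)\qquad\text{for all }k\le K .$$

*Proof.* We show by induction that link $k$ converges and that some $\Delta^k_t\ge0$ satisfies

$$\|v_t^k-v_*^k\|^2+\|u_t^k\|^2\le C\Delta_t^k\ \text{ eventually},\qquad\sum_{t\ge T}\alpha_t\Delta_t^k=O(b_T).\tag{16}$$

This suffices, because $b_T/(T\alpha_T)=\lambda_T/T$. We drop the superscript $k$.

*Descent.* For $k\ge1$ let $y=\mathcal T_kv_*^{k-1}$, and put

$$\varepsilon_t=\|m_t+\nabla L_y(\theta_t)\|,\quad\hat\theta_t=\theta_t+u_t,\quad W_t=L_y(\theta_t),\quad\Delta_t=\langle m_t,u_t\rangle+\varepsilon_t^2 .$$

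The projection gives $m_t-u_t\in N(\hat\theta_t)$. Hence $\|u_t\|^2\le\langle m_t,u_t\rangle$ and $\sigma_y(\hat\theta_t)\le\varepsilon_t+C\|u_t\|$. Taylor expansion of $L_y$ along $u_t$ now gives (11) and, for large $t$,

$$W_{t+1}\le W_t-c\alpha_t\Delta_t+C\alpha_t\varepsilon_t^2 .\tag{17}$$

For $k=0$ put $z_t=\theta_t-\theta_\mu$ and $\varepsilon_t=\|m_t+A_\mu z_t\|$. Since $\|I-A_\mu\|_2<1$, we have $\|z_{t+1}\|\le(1-c\alpha_t)\|z_t\|+\alpha_t\varepsilon_t$. Then (11), (17) and $\|u_t\|^2\le C\Delta_t$ hold with $\hat\theta_t=\theta_t$, $W_t=\frac12\|z_t\|^2$ and $\Delta_t=\|z_t\|^2+\varepsilon_t^2$.

*Estimation error.* Let $Z_T=\sum_{t<T}t^2\alpha_t^2\Delta_t$. For any link with finite $G_1$, splitting the sum into dyadic blocks gives

$$Z_T\le C\sum_{2^i<T}4^i\alpha_{2^i}G_{2^i}\le CH_T\,T^2\alpha_Tb_T=o(TH_T),\tag{18}$$

because $T\alpha_Tb_T\to0$. Earlier links have bounded $H_T$, so they contribute $o(T)$ to $\Sigma_T$. Lemma 2 and (3) give

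$$\varepsilon_t^2\le C\lambda_t(t+Z_t)/t^2+C\|v_t^{k-1}-v_*^{k-1}\|^2,$$

where the last term is absent for $k=0$.

Multiply by $\alpha_t$ and sum. Using (16) for link $k-1$, together with $\sum_{t\ge s}b_t/t\le Cb_s$ and $\sum_{t\ge s}b_t/t^2\le Cb_s/s$, we get

$$\sum_{t=T}^{N-1}\alpha_t\varepsilon_t^2\le Cb_T\Big(1+\frac{Z_T}T\Big)+C\sum_{s=T}^{N-1}(s\alpha_sb_s)\,\alpha_s\Delta_s .$$

*Closing the bound.* Since $s\alpha_sb_s\to0$, for large $T$ the last sum is absorbed by the descent term in (17). This proves (12) with $\eta_T=Cb_T(1+Z_T/T)$. The first part of Lemma 1 shows that $G_1$ is finite. So (18) applies to the current link, and $\eta_T\le b_T(C+o(H_T))$. The second part of Lemma 1 gives (16). ∎

The order $1/T$ is already the Cramér–Rao limit for estimating one mean reward. The factor $\log\log T$ is the one that the law of the iterated logarithm imposes on the sample mean.

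## 4 Diagnostic Examples

We now solve three small problems to show that Proposition 3 needs regularity and that its exponent is exact. All use update (1) with $\pi=\mu$, zero offsets and $v^0\equiv0$.

### 4.1 An Exceptional Reward

Two states alternate deterministically. Leaving state 1 pays $0$ and leaving state 2 pays $1$. The network is the parabola $v_\theta=(\theta,\theta^2/2)$ on $\Theta=[-4,4]$. The reward vector $(0,1)$ is the centre of curvature at its vertex.

**Proposition 5.** *Start all weights in $(0,1]$ and take $t_0$ large. For every $\gamma\in(0,1)$, each link converges to $v_*^k=0$, but*

$$\mathrm{MSE}_T^k\ge c_k\,T^{-(1-a)/2^{k-1}} .$$

*Proof.* Write $\theta=\theta^k$ and $\psi=\theta^{k-1}$, with $\psi=0$ for $k=1$. The updates in the two states are

$$\theta\leftarrow(1-\alpha_t)\theta+\tfrac12\alpha_t\gamma\psi^2,\qquad\theta\leftarrow\theta\big(1+\alpha_t(1+\gamma\psi-\tfrac12\theta^2)\big).$$

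While all weights lie in $(0,4)$, at times with $S_t=1$ we have

$$\theta_{t+2}=\theta_t+\alpha_t\big(\tfrac12\gamma\psi_t^2+\gamma\theta_t\psi_t-\tfrac12\theta_t^3\big)+O(\alpha_t^2),\tag{19}$$

$$\log(\theta_{t+2}/\theta_t)\ge\alpha_t\big(\gamma\psi_t-\tfrac12\theta_t^2\big)-C\alpha_t^2 .\tag{20}$$

The bracket in (19) is below $-2$ when $\theta_t\ge3.7$. For large $t_0$ the weights therefore stay in $(0,4)$ and are never clipped. If $\psi_t\to0$, then (19) reads $\theta_{t+2}=\theta_t-\alpha_t(\frac12\theta_t^3+o(1))$, so $\theta_t\to0$. Convergence follows by induction.

For $k=1$, inequality (20) gives $\theta_{t+2}^{-2}\le(\theta_t^{-2}+2\alpha_t)e^{C\alpha_t^2}$. Hence $\theta_t\ge ct^{-(1-a)/2}$.

Now suppose that $\psi_s\ge cs^{-p}$ for all $s$, and fix $t$. At any time $s\le t$ with $\theta_s^2\le2\gamma ct^{-p}$, the right-hand side of (20) is at least $-C\alpha_s^2$, which is summable. So $\theta$ has lost only a bounded factor since it was last above this level, or since the start. Thus $\theta_t\ge c't^{-p/2}$.

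By induction $v^k_t(1)=\theta_t^k\ge c_k't^{-(1-a)/2^k}$, and squaring gives the claim. ∎

At $a=2/3$, the tenth link has error at least of order $T^{-1/1536}$. The network is algebraic, so Propositions 2 and 3 restore $O(T^{-2/3})$ after almost any perturbation of the reward and discount.

### 4.2 The Exponent Cannot Be Improved

**Proposition 6.** *Let $a\in(\frac12,1)$ and $p>\min(a,2-2a)$. There are a polynomial network, an open set of mean rewards with regular chains, and initial weights for which, almost surely, $\mathrm{MSE}^1_T$ is not $O(T^{-p})$.*

*Proof.* Both examples have one state and one link.

Suppose $p>a$. Take $v_\theta=\theta$ and rewards $r+\zeta_t$, with independent fair signs $\zeta_t$ and $r$ inside the box. The target is regular, so $z_t=\theta_t-r\to0$. Eventually $z_{t+1}=z_t+\alpha_t(\zeta_t-z_t)$, and therefore

$$0\le z_T^2=\sum_{t\ge T}\big(2\alpha_tz_t^2-2\alpha_tz_t\zeta_t-\alpha_t^2(\zeta_t-z_t)^2\big).$$

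By (8) and Borel–Cantelli, the middle terms sum to at most $\sum_{t\ge T}\alpha_tz_t^2+C\alpha_T\log T$. Hence $\sum_{t\ge T}\alpha_tz_t^2\ge cT^{1-2a}$ for large $T$. Summing over dyadic blocks shows that $\mathrm{MSE}^1_T$ is not $o(T^{-a})$.

Suppose $p>2-2a$. Take a constant reward $r<0$, the box $[-1,1]$, and $v_\theta=\theta^n$ with $n\ge4$ even. Then $V(r)=\{0\}$ and $\sigma_r(\theta)\ge n|r||\theta|^{n-1}$, so the target is regular. From a small positive start,

$$\theta_{t+1}=\theta_t-\alpha_tn\theta_t^{n-1}(|r|+\theta_t^n).$$

Each step increases $\theta_t^{2-n}$ by an amount of order $\alpha_t$. Thus $\mathrm{MSE}^1_T\asymp T^{-(2-2a)n/(n-2)}$, and the exponent is below $p$ for large $n$. ∎

For $a=1$ the second example converges only logarithmically. Hence $2/3$ is the best exponent that (1) guarantees over $a\in(\frac12,1]$, and only $a=2/3$ attains it.

## 5 Conclusion

We determined how fast a concurrently trained chain of analytic networks settles. There are three findings:

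- At exceptional rewards, every link can halve the exponent of convergence.
- At generic rewards, every link of chained TD converges at rate $T^{-2/3}$ with one shared step size, and this exponent is sharp.
- With recursive averaging, every link converges at the rate of a sample mean.

These rates are asymptotic and averaged over a time window, and their constants may grow with the chain length. They measure the distance to a link's own limit, which is a stationary prediction for its regression problem and need not be close to $v_\pi$.

Three questions remain open. For transcendental activations such as tanh we proved regularity only with small offsets, and we do not know whether a generic shared reward suffices. The analysis uses smoothness and so excludes exact ReLU units. Finally, sharing weights between links would restore the feedback that chaining removes, and would need a different argument.
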